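\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Reals}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{A short proof of Talagrand's concentration inequality\\
for empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the product space inequality behind Talagrand's
bound for empirical processes, in the form due to Panchenko. The required
kernel is written down explicitly, and it is estimated by exchanging the
two variables in a double integral. The argument covers Panchenko's
constant $1.12$ and works down to $1.074\ldots$, which is best possible.
\end{abstract}

\section{Introduction and proof of the main inequality}

The subject of this note is Theorem 4.2 of Talagrand \cite{Ta}, in the
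version that Panchenko \cite{Pa} proved with the constant $L=1.12$.
Its difficulty lies in a one-dimensional lemma on the existence of a
kernel. In \cite{Pa} this lemma is proved by induction on the number of
atoms. The induction step involves a case analysis of a constrained
minimization problem, a comparison of derivatives, a reduction to two atoms
and the study of a function of two variables. We replace these steps by
an explicit formula and one symmetrization.

The closest later work is that of Samson \cite{Sa}, revisited in Section 6
of \cite{GRST}, who proved a family of sharper infimum-convolution
inequalities. The function $\phi$ and the inequality (\ref{core}) below
come from the symmetric member of his family, from which Theorem 1 can
also be deduced. Truncation at a threshold occurs in \cite{Pa} and in
these two papers. (The details of \cite{Sa} and of Section 6 of
\cite{GRST} are credited from memory.) The induction on the dimension is
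Talagrand's. What we believe to be new is the proof of the central
estimate (\ref{core}) from the observation that $e^u-1-\phi(u)$ is an odd
function. No result of these papers is used.

As in \cite{Pa}, let $\Omega$ be a finite set with a probability measure
$\mu$ that charges every point. We write $\mu f=\int f\,d\mu$.
Given $x\in\Omega^n$ and a probability measure $\nu$ on $\Omega^n$, put
$$
d_i(t):=\frac{\nu(\{y: y_i=t\})}{\mu(\{t\})}\quad\mbox{for } t\neq x_i,
\qquad d_i(x_i):=0.
$$
For $k\geq 0$ let
\begin{equation}
\psi(k):=\max_{0\leq v\leq 1}(vk-v^2)=
\begin{cases}
k^2/4, & k\leq 2,\\
k-1, & k\geq 2,
\end{cases}
\label{psi}
\end{equation}
and for a nonempty set $A\subseteq\Omega^n$ let
$$
m(\nu,x):=\sum_{i\leq n}\int\psi(d_i)\,d\mu,\qquad
m(A,x):=\inf_{\nu(A)=1}m(\nu,x).
$$
We will use the convex, continuously differentiable function
$$
\phi(u):=
\begin{cases}
e^u+e^{-u}-2, & u\geq 0,\\
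0, & u\leq 0.
\end{cases}
$$
Its power series shows that $\phi(u)/u^2$ increases for $u>0$.

\begin{theorem}
Suppose that $L>0$ satisfies
\begin{equation}
\phi(1/L)\leq 1/L,
\label{L}
\end{equation}
as every $L\geq 1.12$ does. Then, for $P=\mu^n$ and every nonempty
$A\subseteq\Omega^n$,
\begin{equation}
\int e^{m(A,x)/L}\,dP(x)\leq\frac{1}{P(A)}.
\label{main}
\end{equation}
\end{theorem}

The theorem follows from the next lemma, in which $m(q_s,s)$ is the
quantity defined above for $n=1$.

\begin{lemma}
Assume (\ref{L}), and let $g\colon\Omega\to[0,\infty)$ have $\mu g>0$.
Then there are probability measures $q_s$, $s\in\Omega$, concentrated on
$\{g>0\}$, for which
\begin{equation}
\int\exp\Bigl\{\frac{1}{L}m(q_s,s)-\int\log g\,dq_s\Bigr\}\,d\mu(s)
\leq\frac{1}{\mu g}.
\label{kernel}
\end{equation}
\end{lemma}

\noindent
{\it Remark.} If $L\geq\phi(1)=1.086\ldots$, then
$\phi(1/L)\leq\phi(1)/L^2\leq 1/L$. This verifies (\ref{L}) for
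$L\geq 1.12$. The exact range of (\ref{L}) is $L\geq 1.074\ldots$.

\medskip
\noindent
{\it Proof.} By (\ref{L}), $\phi(v)\leq Lv^2$ for $0\leq v\leq 1/L$.
Hence, for $u\in\Reals$ and $k=\phi'(u)$, the convexity of $\phi$ gives
\begin{equation}
\frac{1}{L}\psi(k)=\max_{0\leq v\leq 1/L}(vk-Lv^2)
\leq\max_{v\in\Reals}\bigl(vk-\phi(v)\bigr)=uk-\phi(u).
\label{young}
\end{equation}

To define the kernel, choose $c>0$ such that
$$
\int_{\{g>c\}}\Bigl(\frac{g}{c}-\frac{c}{g}\Bigr)d\mu=1.
$$
This is possible because the integral is continuous in $c$, tends to
infinity as $c\to0$ and vanishes at $c=\max g$. Let $h:=\max(g,c)$ and
$$
\Delta(s,t):=\log\frac{h(t)}{h(s)},\qquad
k(s,t):=\phi'(\Delta(s,t))
=\Bigl(\frac{h(t)}{h(s)}-\frac{h(s)}{h(t)}\Bigr)_+ .
$$
The mass $K(s):=\int k(s,t)\,d\mu(t)$ equals $1$ if $h(s)=c$, and larger
values of $h(s)$ can only reduce it. Therefore
$$
q_s:=(1-K(s))\,\delta_s+k(s,\cdot)\,\mu
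$$
is a probability measure. If $K(s)<1$ then $h(s)>c$, and if $k(s,t)>0$
then $h(t)>c$. So $q_s$ is concentrated on $\{h>c\}$, where $g=h>0$.
Since $k(s,s)=0$, we have $m(q_s,s)=\int\psi(k(s,t))\,d\mu(t)$, and
(\ref{young}) yields
\begin{align*}
\frac{1}{L}m(q_s,s)-\int\log g\,dq_s
&=-\log h(s)+\int\Bigl(\frac{1}{L}\psi(k(s,t))
-\Delta(s,t)k(s,t)\Bigr)d\mu(t)\\
&\leq-\log h(s)-B(s),
\end{align*}
where $B(s):=\int\phi(\Delta(s,t))\,d\mu(t)$.
As $\mu g\leq\mu h$, it remains to show that
\begin{equation}
\mu h\int\frac{e^{-B}}{h}\,d\mu
=\iint e^{-B(s)}e^{\Delta(s,t)}\,d\mu(s)\,d\mu(t)\leq 1.
\label{core}
\end{equation}

Observe that
$$
e^u=1+\phi(u)+\theta(u),\qquad\mbox{where}\quad
\theta(u):=\mathrm{sign}(u)\,(1-e^{-|u|}).
$$
The function $\theta$ is odd, so $\theta(\Delta(s,t))$ changes sign when
$s$ and $t$ are exchanged. Symmetrizing, as in the usual proof of
Chebyshev's association inequality, we see that the double integral in
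(\ref{core}) equals
$$
\int(1+B)e^{-B}\,d\mu+
\frac12\iint\bigl(e^{-B(s)}-e^{-B(t)}\bigr)\,
\theta(\Delta(s,t))\,d\mu(s)\,d\mu(t).
$$
The first term is at most $1$, because $1+B\leq e^B$. The integrand of the
second is symmetric and nonpositive: if $h(s)\leq h(t)$, then
$\theta(\Delta(s,t))\geq0$, while $B(s)\geq B(t)$ because $\phi$ is
nondecreasing.
\qed

\noindent
{\it Proof of Theorem 1.} We use induction on $n$. For $n=0$ the space is
a single point and both sides of (\ref{main}) equal $1$. Assume the
result for $n$, and let $A\subseteq\Omega^n\times\Omega$ be nonempty.
Put $A_t:=\{y:(y,t)\in A\}$ and apply Lemma 1 to $g(t):=\mu^n(A_t)$.
Below, $t$ ranges over $\{g>0\}$ and $q_s(t)$ stands for $q_s(\{t\})$.

Fix $(x,s)\in\Omega^n\times\Omega$. If $\nu_t$ are probability measures on
$A_t$, then $\nu:=\sum_t q_s(t)\,\nu_t\otimes\delta_t$ is a probability
measure on $A$. Its last marginal is $q_s$, and for $i\leq n$ its density
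$d_i$ is the $q_s$-average of the corresponding densities of the $\nu_t$.
Using the convexity of $\psi$ and taking the infimum over the $\nu_t$,
we get
$$
m(A,(x,s))\leq m(q_s,s)+\sum_t q_s(t)\,m(A_t,x).
$$
By H\"older's inequality and the induction hypothesis,
$$
\int e^{m(A,(x,s))/L}\,d\mu^n(x)
\leq e^{m(q_s,s)/L}\prod_t g(t)^{-q_s(t)}.
$$
The right side is the integrand in (\ref{kernel}). Since
$\mu g=\mu^{n+1}(A)$, integration in $s$ gives (\ref{main}) for $n+1$.
\qed

\noindent
{\it Remark.} Condition (\ref{L}) is also necessary for (\ref{main}) to
hold in all product spaces. To see this, put $v=1/L$, fix an integer
$N\geq1$ and let $\lambda=Ne^{-v}$. For $n\geq N$ take $\Omega=\{0,1\}$,
$\mu(\{1\})=\lambda/n$, $S(x)=\sum_i x_i$ and $A=\{S=N\}$.
Since $\psi(k)\geq(k-1)_+$, every $\nu$ on $A$ satisfies
$$
m(\nu,x)\geq\sum_{i:\,x_i=0}\nu(\{y:y_i=1\})-\lambda\geq N-S(x)-\lambda.
$$
Thus (\ref{main}) implies $P(S=N)\,e^{v(N-\lambda)}\int e^{-vS}dP\leq1$.
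In the Poisson limit $n\to\infty$ this becomes
$$
e^{\lambda(\phi(v)-v)}\leq N!\,e^N N^{-N}=O(\sqrt N),
$$
and letting $N\to\infty$ shows that $\phi(v)\leq v$.

\section{The consequence for empirical processes}

For completeness we derive Theorem 2 of \cite{Pa}, now for every $L$ that
satisfies (\ref{L}). The deduction is the one given there. Let $\cal F$
be a countable family of functions from $\Omega$ to $[0,1]$, and put
$$
Z(x):=\sup_{f\in{\cal F}}\sum_{i\leq n}(\mu f-f(x_i)),\qquad
\sigma^2:=n\sup_{f\in{\cal F}}\mu f^2 .
$$

\begin{theorem}
Assume (\ref{L}). If $M$ is a median of $Z$, $u>0$ and
$r:=2\max(Lu,\sigma\sqrt{Lu})$, then
$$
P(Z\geq M+r)\leq2e^{-u},\qquad P(Z\leq M-r)\leq2e^{-u}.
$$
\end{theorem}

\noindent
{\it Proof.} The two bounds follow from the cases $a=M$ and $a=M-r$ of
\begin{equation}
P(Z\leq a)\,P(Z\geq a+r)\leq e^{-u}.
\label{two}
\end{equation}
To prove (\ref{two}) we may assume that $A:=\{Z\leq a\}$ is nonempty.
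For $f\in{\cal F}$, $x\in\Omega^n$ and $y\in A$,
$$
\sum_{i\leq n}(\mu f-f(x_i))\leq a+\sum_{i:\,y_i\neq x_i}f(y_i).
$$
The average of the last sum under a probability measure $\nu$ on $A$ is
$\sum_i\int fd_i\,d\mu$. Let $b:=\max(1,\sigma/\sqrt{Lu})$. Taking $v=f/b$
in (\ref{psi}) gives $fd_i\leq f^2/b+b\,\psi(d_i)$, and optimizing over
$\nu$ and $f$ we obtain
$$
Z(x)\leq a+\sigma^2/b+b\,m(A,x).
$$
Here $\sigma^2/b\leq bLu=r/2$, so $Z(x)\geq a+r$ forces $m(A,x)\geq Lu$.
Theorem 1 and Markov's inequality now give (\ref{two}).
\qed

\begin{thebibliography}{9}

\bibitem{GRST}
N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali,
Kantorovich duality for general transport costs and applications.
{\it J. Funct. Anal.} {\bf 273} (2017), 3327--3405.
The section number refers to arXiv:1412.7480.

\bibitem{Pa}
D. Panchenko,
A note on Talagrand's concentration inequality for empirical processes
(2001). arXiv:math/0405341.

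\bibitem{Sa}
P.-M. Samson,
Infimum-convolution description of concentration properties of product
probability measures, with applications.
{\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 43} (2007), 321--338.

\bibitem{Ta}
M. Talagrand,
New concentration inequalities in product spaces.
{\it Invent. Math.} {\bf 126} (1996), 505--563.

\end{thebibliography}

\end{document}
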